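\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\theoremstyle{definition}
\newtheorem{defi}[thm]{Definition}
\newtheorem{exa}[thm]{Example}

\newcommand{\Ind}{\mathit{IndInv}_1}
\newcommand{\Reach}{\mathit{Reach}}
\newcommand{\cl}{\mathrm{cl}}
\newcommand{\key}{\mathrm{key}}
\newcommand{\barr}{\mathrm{bar}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\pair}[1]{\langle #1\rangle}
\newcommand{\en}{\lfloor e\cdot n!\rfloor}
\newcommand{\midb}{\binom{n}{\lfloor n/2\rfloor}}
\newcommand{\tst}{\mathit{test}}
\newcommand{\wrt}{\mathit{write}}

\title{Regular Model Checking with One Clause:\\ Tight Factorial Bounds}
\author{Claude}
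\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Esparza, Raskin and Welzel-Mohr overapproximate the reachable configurations of a length-preserving regular transition system by the intersection $\Ind$ of all inductive invariants consisting of a single clause. They show that checking safety with this set is \textsc{PSPACE}-complete. Their algorithm uses an automaton that remembers an ordering of the states of the transducer, and so has factorial size.

We show that the factorial is necessary. If the transducer has $n\ge 2$ states and the automaton for the initial configurations has $m$ states, then the worst-case size of a minimal NFA for $\Ind$ is exactly $m\en$, already over seven letters. For fixed $m$ and unrestricted alphabets, the binary logarithm of the worst-case DFA size is asymptotic to $(m+1)\midb$. Moreover, there are instances with $O(n)$ states that $\Ind$ proves safe, and for which \emph{every} regular inductive invariant proving safety needs at least $n!$ NFA states and doubly exponentially many DFA states. Finally, over every fixed alphabet with at least eight letters, the safety check on instances with $N$ states in total can be done in nondeterministic space $O(N\log N)$, but not $o(N\log N)$. It can be done in time $(n!)^{1+o(1)}N^{O(1)}$, and the exponent $1$ is optimal under the Strong Exponential Time Hypothesis.
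\end{abstract}

\section{Introduction}

In regular model checking, the configurations of a system are words. An automaton $\cI$ describes the initial configurations, a length-preserving transducer $\cT$ describes the steps, and an automaton $\cU$ describes the unsafe configurations. Since safety is undecidable, one looks for a regular set that contains the reachable configurations and avoids the unsafe ones.

Esparza, Raskin and Welzel-Mohr \cite{ERW} obtain such sets from the inductive invariants that can be written with at most $b$ clauses. The case $b=1$ has a special place in their work. The intersection $\Ind$ of all inductive one-clause invariants proves 46 of their 59 benchmark properties, and their main technical result is an NFA for $\Ind$ that can be explored in polynomial space. If $\cT$ has $n$ states and $\cI$ has $m$ states, this NFA has at most $2m\cdot4^n(n+1)^n$ states. The dominant factor comes from \emph{first-appearance lists}, which record the order in which the states of $\cT$ are first used in a fixpoint computation.

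The least fixpoint does not depend on the order in which it is computed, so one may hope to replace the lists by sets. This would give an automaton with $m\cdot2^{O(n)}$ states, comparable to a subset construction. The \textsc{PSPACE}-hardness result of \cite{ERW} does not exclude such an improvement.

In this paper, we show that not a single list can be saved, although the remaining factor $2\cdot 4^n$ can. There are $\en$ repetition-free lists over $n$ states. We prove that $m\en$ states always suffice, and that for all $m\ge1$ and $n\ge2$ some system over seven letters needs that many. For DFAs, with $m$ fixed and the alphabet unrestricted, the worst case is
\[
2^{(m+1+o(1))\midb}.
\]

A verifier is free to use a weaker invariant than $\Ind$, and so in a second step we prove a bound for all invariants. We construct instances with $6n+3$ states in total, over nine letters, that $\Ind$ proves safe. Every regular inductive invariant that proves them safe needs $\en$ NFA states and $2^{\midb}$ DFA states. Thus every procedure that outputs a DFA for an inductive invariant takes doubly exponential time on instances that the one-clause method solves in polynomial space.

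In the last part, we drop the assumption that an automaton is built at all. We show that an ordering of $n$ transducer states can serve as a read-write memory of almost $n\log_2 n$ bits. Over eight letters, it follows that no algorithm decides $\Ind\cap L(\cU)=\emptyset$ in nondeterministic space $o(N\log N)$, where $N$ is the total number of states. This needs no complexity assumption. Under the Strong Exponential Time Hypothesis (SETH), no algorithm runs in time $(n!)^{1-\varepsilon}N^{O(1)}$. We match both bounds for every fixed alphabet.

\paragraph{Related work.}
Our upper bounds build on the separators, tables and lists of \cite[Section~5]{ERW}; see also the thesis \cite{Wel}. Czerner et al.\ \cite{CEKW} prove that the safety check is \textsc{EXPSPACE}-complete when the class of invariants is given by a transducer in the input, and Esparza and Krasotin \cite{EK} extend this to liveness properties. These lower bounds do not apply to single clauses, for which we know of no earlier superexponential bound. DFAs for inductive invariants are computed in the experiments of \cite{ERW} and by the learning algorithm of \cite{CHLR}.

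The idea of obtaining a factorial from the acyclicity of a graph is not new. It underlies Michel's bound for B\"uchi complementation \cite{Mic}. The closest result to ours in automata theory is that of Geffert and Okhotin \cite{GO}, who show that converting two-way alternating automata into NFAs costs $2^{\Theta(n\log n)}$ states. Conditional time bounds of the same shape are studied in \cite{LMS}, and \cite{BKN} proves one by encoding information in topological orders. Our DFA bounds refine the usual counting argument for alternating automata \cite{CKS}. The main new tool is a class of systems in which one clause is exact and each vertex of a graph costs just one transducer state.

\paragraph{Structure of the paper.}
Section~\ref{sec:prelim} fixes the notation, and Section~\ref{sec:upper} proves the upper bounds. Section~\ref{sec:gates} introduces gate systems. Sections~\ref{sec:size} and~\ref{sec:hard} use them to prove the lower bounds for automata and for algorithms, respectively. Section~\ref{sec:concl} concludes.

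\section{Preliminaries}\label{sec:prelim}

We write $[i,j]$ for $\{i,\dots,j\}$ and $w[j]$ for the $j$-th letter of a word $w$.

\paragraph{Regular transition systems.}
As in \cite{ERW}, an NFA may have several initial states, and its size is its number of states. A \emph{regular transition system} (RTS) is a triple $(\Sigma,\cI,\cT)$, where $\cI$ is an NFA over $\Sigma$ and the \emph{transducer} $\cT$ is an NFA over $\Sigma\times\Sigma$. Two words $s,t$ of equal length form a word $\pair{s,t}$ over $\Sigma\times\Sigma$, with \emph{source} $s$ and \emph{target} $t$. If $\cT$ accepts it, we write $s\leadsto t$ and call it a \emph{step}.

A set $J\subseteq\Sigma^*$ is \emph{inductive} if $s\in J$ and $s\leadsto t$ imply $t\in J$. It is an \emph{inductive invariant} if it also contains $L(\cI)$. The least inductive invariant is the set $\Reach$ of reachable configurations.

We denote the sets of states, initial states and final states of $\cT$ by $Q$, $Q_0$ and $F$. Unless stated otherwise, $n=|Q|$ and $m$ is the size of $\cI$. An \emph{instance} is an RTS together with an NFA $\cU$ over $\Sigma$, and $N$ is the total number of states of its three automata.

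\paragraph{Clauses and boxes.}
A \emph{clause} for length $\ell$ is a disjunction of statements ``position $j$ carries the letter $a$'' with $j\in[1,\ell]$. It places no restriction on words of other lengths. $\Ind$ is the set of words that satisfy every clause defining an inductive invariant. In particular, $\Reach\subseteq\Ind$.

We work with complements. A \emph{box} is a set $B=B_1\times\dots\times B_\ell\subseteq\Sigma^\ell$. The words violating a clause form a box, and every box arises in this way. The clause is inductive iff its box $B$ is \emph{closed}, meaning that $s\leadsto t$ and $t\in B$ imply $s\in B$. Intersections of closed boxes are closed boxes, so every word $w$ lies in a least closed box $\cl(w)$. This is the complement of the separator of $w$ in \cite{ERW}.

\begin{lem}[\cite{ERW}]\label{lem:box}
$w\in\Ind$ iff $\cl(w)$ contains an initial configuration.
\end{lem}
\begin{proof}
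We have $w\notin\Ind$ iff some closed box contains $w$ and is disjoint from $L(\cI)$. If there is such a box, then $\cl(w)$ is one.
\end{proof}

The lemma also shows that our definition agrees with the one by potential reachability in \cite{ERW}. Indeed, for $|u|=|w|$ we have $u\in\cl(w)$ iff $w$ satisfies every inductive clause satisfied by $u$.

\section{$\Ind$ is recognized with $m\en$ states}\label{sec:upper}

Fix an RTS. The automaton of \cite{ERW} guesses a computation of $\cl(w)$ and checks that the computation has finished. By Lemma~\ref{lem:box}, we can omit the check and stop as soon as an initial configuration is found. We prove this in a form that also yields the bound for DFAs, and then show how to search the resulting automaton.

\subsection{The list automaton}

A \emph{list} is a possibly empty sequence of distinct states of $\cT$. The number of lists is $\sum_{k=0}^n n!/(n-k)!=\en$. The columns in the next definition are the local separation refinements of \cite{ERW}.

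\begin{defi}
A \emph{column} for $c\in\Sigma$ is a sequence of $r\ge0$ transitions $(q_i,\pair{a_i,b_i},q_i')$ of $\cT$ such that $b_i\in\{c,a_1,\dots,a_{i-1}\}$ for every $i\in[1,r]$. Its \emph{letters} are $c,a_1,\dots,a_r$. Its \emph{left list} and \emph{right list} arise from $q_1\dots q_r$ and $q'_1\dots q'_r$ by keeping the first occurrence of each state.

The states of the \emph{list automaton} $\cA$ are the pairs $(\alpha,p)$ of a list and a state of $\cI$. A pair is initial (final) if $p$ and all states in $\alpha$ are initial (final). There is a $c$-transition from $(\alpha,p)$ to $(\alpha',p')$ if some column for $c$ has left list $\alpha$, right list $\alpha'$, and a letter on which $\cI$ can move from $p$ to $p'$.
\end{defi}

We describe what a state says about the prefix $x$ read so far. For $X\subseteq Q$, call a box $B$ \emph{$X$-closed} if every run of $\cT$ from $Q_0$ to $X$ with target in $B$ has its source in $B$. Let $\cl_X(x)$ be the least $X$-closed box containing $x$. Thus $\cl_\emptyset(x)=\{x\}$ and $\cl_F(x)=\cl(x)$. Further, let
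\begin{itemize}
\item $T_x(X)$ be the set of states that $\cT$ reaches from $Q_0$ by runs with target in $\cl_X(x)$;
\item $I_x(X)$ be the set of states that $\cI$ reaches from its initial states on words of $\cl_X(x)$.
\end{itemize}
The sets $\cl_X(x)$, $T_x(X)$ and $I_x(X)$ are monotone in $X$. A list $q_1\dots q_k$ is \emph{feasible} for $x$ if $q_i\in T_x(\{q_1,\dots,q_{i-1}\})$ for every $i$. Define
\[
S(x)=\{(q_1\dots q_k,\,p)\mid q_1\dots q_k\text{ is feasible for $x$ and }p\in I_x(\{q_1,\dots,q_k\})\}.
\]

\begin{lem}\label{lem:sound}
\begin{enumerate}
\item $S(\varepsilon)$ contains all initial states of $\cA$.
\item Every $c$-successor of a state of $S(x)$ belongs to $S(xc)$.
\item If $S(x)$ contains a final state, then $x\in\Ind$.
\end{enumerate}
\end{lem}
\begin{proof}
Part (1) holds because $T_\varepsilon(X)$ and $I_\varepsilon(X)$ are the sets of initial states. Part (3) follows from Lemma~\ref{lem:box}, since $\cl_X(x)\subseteq\cl(x)$ for $X\subseteq F$.

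For (2), let $(\alpha,p)\in S(x)$, and take a column witnessing a $c$-transition to $(\alpha',p')$. Put $X_i=\{q_1,\dots,q_i\}$, $Y_i=\{q_1',\dots,q_i'\}$ and $A_i=\{c,a_1,\dots,a_i\}$. We prove by induction on $i$ that
\begin{equation}\label{eq:ind}
\cl_{X_i}(x)\times A_i\subseteq\cl_{Y_i}(xc),\qquad\text{and}\qquad q_i'\in T_{xc}(Y_{i-1})\ \text{ if } i\ge1 .
\end{equation}
For $i=0$, both boxes equal $\{xc\}$. Let $i\ge1$. Feasibility of $\alpha$, applied at the first occurrence of $q_i$, and monotonicity give $q_i\in T_x(X_{i-1})$. Extend a run witnessing this by the $i$-th transition of the column. The target of the extended run lies in $\cl_{X_{i-1}}(x)\times A_{i-1}\subseteq\cl_{Y_{i-1}}(xc)$. Hence $q_i'\in T_{xc}(Y_{i-1})$.

Now write $\cl_{Y_i}(xc)=B\times A$ with $A\subseteq\Sigma$. This box contains $\cl_{Y_{i-1}}(xc)$, so $A_{i-1}\subseteq A$. The extended run ends in $Y_i$, so $a_i\in A$ as well. It remains to show that $B$ is $X_i$-closed. Consider a run on $\pair{s,t}$ from $Q_0$ to some $q_j$ with $j\le i$, where $t\in B$. It extends to a run on $\pair{sa_j,tb_j}$ ending in $Y_i$, and $tb_j\in B\times A$. Therefore $s\in B$, which proves \eqref{eq:ind}.

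The second part of \eqref{eq:ind} shows that $\alpha'$ is feasible for $xc$. The first part, for $i=r$, shows that $p'\in I_{xc}(Y_r)$.
\end{proof}

\begin{thm}\label{thm:nfa-up}
The list automaton has $m\en$ states and recognizes $\Ind$.
\end{thm}
\begin{proof}
Lemma~\ref{lem:sound} gives $L(\cA)\subseteq\Ind$. Conversely, let $w\in\Ind$, and start with the box $\{w\}$. While some step has its target inside the box and its source outside, record an accepting run for this step, and add each letter of its source to the corresponding component of the box. The final box is closed, and so it contains an initial configuration $u$.

The $j$-th transitions of the recorded runs form a column for $w[j]$, and $u[j]$ is one of its letters. The right list of each column is the left list of the next. Together with an accepting run of $\cI$ on $u$, these lists form an accepting run of $\cA$ on $w$.
\end{proof}

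\subsection{Deterministic automata}

Applying the subset construction to $\cA$ gives the bound $2^{m\en}$. For a better one we use Alekseev's theorem \cite{Ale,Pip}: the number of union-closed families of subsets of an $n$-element set is $2^{(1+o(1))\midb}$.

\begin{prop}\label{prop:dfa-up}
$\Ind$ is recognized by a DFA with at most $2^{(m+1)(1+o(1))\midb}$ states.
\end{prop}
\begin{proof}
By Lemma~\ref{lem:sound} and Theorem~\ref{thm:nfa-up}, we have $xy\in\Ind$ iff $\cA$ accepts $y$ from some state of $S(x)$. So it suffices to count the sets $S(x)$.

Let $\mathcal F_x$ be the family of the underlying sets of the lists feasible for $x$. It is union-closed: if $\alpha$ and $\beta$ are feasible, then by monotonicity so is $\alpha$ followed by the states of $\beta$ that do not occur in $\alpha$. Further, if $X\cup\{q\}\in\mathcal F_x$ and $q\notin X$, then $q\in T_x(X')$ for some $X'\subseteq X$, and hence $q\in T_x(X)$. So a list is feasible iff the underlying sets of all its prefixes belong to $\mathcal F_x$.

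For each state $p$ of $\cI$, the family $\{X\mid p\in I_x(X)\}$ is upward closed, and in particular union-closed. Thus $S(x)$ is determined by $m+1$ union-closed families.
\end{proof}

\subsection{Searching the list automaton}

Testing all pairs of lists for a transition takes time at least $(n!)^2$. We avoid this by changing a list one piece at a time, in the manner of Yates's algorithm for Kronecker products.

\begin{thm}\label{thm:alg}
Over every fixed alphabet, $\Ind\cap L(\cU)=\emptyset$ can be decided
\begin{enumerate}
\item in nondeterministic space $O(N\log N)$;
\item in deterministic time $n!\cdot2^{O(n\log\log n)}N^{O(1)}=(n!)^{1+o(1)}N^{O(1)}$.
\end{enumerate}
\end{thm}
\begin{proof}
(1) Guess an accepting run of the product of $\cA$ and $\cU$, state by state. To verify a transition, guess its column one element at a time. It suffices to store the set of letters seen so far and one pointer into each of the two lists. This decides nonemptiness in the stated space, and nondeterministic space is closed under complement \cite{Imm,Sze}.

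(2) Assume $n\ge4$ and let $K=\lceil\log_2n\rceil$. The \emph{summary} of a column is the triple $(X,A,Y)$ of its left states, letters and right states. A \emph{plan} for $c$ is a componentwise nondecreasing chain of triples $(X_i,A_i,Y_i)$, $i\in[0,K]$, that starts at $(\emptyset,\{c\},\emptyset)$ and satisfies $|Y_i\setminus Y_{i-1}|\le\lceil n/K\rceil$. There are at most $(K+2)^{2n+|\Sigma|}$ plans. Each transition adds at most one right state. So every column can be cut into $K$ possibly empty pieces such that the summaries at the cuts form a plan.

Fix a plan. Let $\beta_i$ and $\beta_i'$ be orderings of $X_i\setminus X_{i-1}$ and $Y_i\setminus Y_{i-1}$. They \emph{match} if there is a sequence of transitions such that
\begin{itemize}
\item each of its target letters is in $A_{i-1}$ or is an earlier source letter of the sequence;
\item adding its states and source letters turns $(X_{i-1},A_{i-1},Y_{i-1})$ into $(X_i,A_i,Y_i)$;
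\item its new left and right states first appear in the orders $\beta_i$ and $\beta_i'$.
\end{itemize}
This can be tested in polynomial time, by a search over two pointers and a set of letters. The conditions for different $i$ are independent. Hence a column with this plan and with lists $\alpha,\alpha'$ exists iff $\alpha=\beta_1\dots\beta_K$ and $\alpha'=\beta'_1\dots\beta'_K$ for matching pairs $(\beta_i,\beta_i')$.

We search the product of $\cA$ and $\cU$, replacing its transitions by paths through auxiliary nodes. To leave a state with list $\alpha$, choose a letter $c$ and a plan for $c$ according to which $\alpha$ splits as $\beta_1\dots\beta_K$. Choose also a successor in $\cU$ on $c$, and a successor in $\cI$ on a letter of $A_K$. Then replace each $\beta_i$ by a matching $\beta_i'$, one index at a time. Treat first the indices with $|Y_i\setminus Y_{i-1}|\le|X_i\setminus X_{i-1}|$ and then the others, each group in increasing order. An auxiliary node stores the plan, the two successors, the number of replacements made, and the current $K$ orderings.

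The total length of these orderings first falls from $|\alpha|$ and then rises to $|\alpha'|$, so it never exceeds $n$. The plan and the number of replacements determine the $K$ underlying sets. If their sizes are $n_1,\dots,n_K$, there are $n_1!\cdots n_K!\le n!$ ways to order them. So there are $n!\cdot2^{O(n\log\log n)}N^{O(1)}$ auxiliary nodes, each with at most $\lceil n/K\rceil!\le n2^n$ candidate successors. Each state of the product has $2^{O(n\log\log n)}N^{O(1)}$ candidate successors. A graph search therefore takes the stated time.
\end{proof}

\section{Gate systems}\label{sec:gates}

All our lower bounds use one kind of system. A configuration is a diagram of wires, and each step is performed by one wire. A wire can place and remove gates that prevent other wires from acting.

\begin{defi}
A \emph{gate system} is an RTS whose alphabet consists of \emph{routing letters}, \emph{gates}, and a \emph{blank} $\square$. It is specified by
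\begin{itemize}
\item an NFA $\mathcal N$ over the routing letters, whose states are called \emph{tracks};
\item two disjoint sets of tracks $\key(g)$ and $\barr(g)$ for every gate $g$;
\item an NFA $\cI$ whose language is closed under replacing a gate by a blank.
\end{itemize}
The transducer has the same states, initial states and final states as $\mathcal N$. Its transitions are
\begin{align*}
&(q,\pair{a,a},q') &&\text{for every transition $(q,a,q')$ of $\mathcal N$},\\
&(q,\pair{\square,\square},q) &&\text{for every track $q$},\\
&(q,\pair{g,g},q) &&\text{for every gate $g$ and } q\notin\barr(g),\\
&(q,\pair{g,\square},q),\ (q,\pair{\square,g},q) &&\text{for every gate $g$ and } q\in\key(g).
\end{align*}
\end{defi}

A \emph{wire} of a configuration is an accepting run of $\mathcal N$ on it, where gates and blanks leave the track unchanged. The wires depend only on the routing letters and their positions. A wire \emph{holds} an occurrence of a gate $g$ if it passes it on a track of $\key(g)$. It is \emph{barred} by the occurrence if it passes it on a track of $\barr(g)$. A wire barred by no gate is \emph{free}.

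In a step, a free wire removes some gates that it holds, and replaces some blanks by gates that it then holds. The wire is still free afterwards, and $\leadsto$ is symmetric.

A \emph{core} of $w$ is obtained by repeatedly replacing a gate held by a free wire by a blank, until no such gate is left.

\begin{lem}\label{lem:core}
Let $w^\circ$ be any core of a configuration $w$ of a gate system. Then
\[
w\in\Reach\iff w\in\Ind\iff w^\circ\in L(\cI).
\]
\end{lem}
\begin{proof}
The core is reachable from $w$, and so $w$ is reachable from the core. Hence $w^\circ\in L(\cI)$ implies $w\in\Reach$, which implies $w\in\Ind$.

Let $B$ be the box of the words that agree with $w^\circ$ at its nonblank positions and carry a gate or a blank elsewhere. It contains $w$. We show that it is closed. Let $s\leadsto t$ with $t\in B$. The wire performing this step is free in $t$, and hence in $w^\circ$. So it holds no gate of $w^\circ$, and the step does not change the positions of these gates. It does not change routing letters either, and therefore $s\in B$.

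If $w\in\Ind$, then $B$ contains an initial configuration. Replacing some of its gates by blanks yields $w^\circ$, so $w^\circ\in L(\cI)$.
\end{proof}

An occurrence of a gate is an \emph{edge} $v\to v'$ if $v$ is the only wire holding it and $v'$ is the only wire barred by it.

\begin{lem}\label{lem:edges}
The edges on a cycle remain in every core. If all gates of $w$ are edges and there is no cycle, then no core of $w$ contains a gate.
\end{lem}
\begin{proof}
No edge of a cycle can be the first to be removed, because its holder is barred by the preceding edge. In a nonempty acyclic set of edges, some edge starts at a wire without incoming edges, and this edge can be removed.
\end{proof}

\begin{exa}\label{ex:W}
For $n\ge2$, the system $\cW_n$ has the tracks $[1,n]$, all initial and final. The routing letter $\sigma$ exchanges tracks $1$ and $2$. The routing letter $\rho$ sends each track $i>1$ to $i-1$, and $1$ to $n$. So every word has $n$ wires, which we name after their starting tracks. There are four gates:
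\[
\begin{array}{c|cccc}
 &\mathsf g&\mathsf d&\mathsf o&\mathsf c\\\hline
\key&\{1\}&\{1\}&[1,\lfloor n/2\rfloor]&\emptyset\\
\barr&\{2\}&\emptyset&\emptyset&\{1\}
\end{array}
\]
The initial configurations are $\{\sigma,\rho,\mathsf c,\square\}^*$. By Lemma~\ref{lem:core}, a word is reachable iff its cores contain none of $\mathsf g,\mathsf d,\mathsf o$.

For instance, $\cW_3$ has the steps
\[
\square\,\rho\,\square\,\rho\,\square\ \leadsto\ \square\,\rho\,\mathsf g\,\rho\,\square\ \leadsto\ \mathsf g\,\rho\,\mathsf g\,\rho\,\square .
\]
They create the edge $2\to3$ and then the edge $1\to2$. The other order is impossible, since the edge $1\to2$ bars wire $2$. The word $\mathsf g\,\rho\,\mathsf g\,\rho\,\mathsf g$ also has the edge $3\to1$, and is not reachable.
\end{exa}

\section{How large must the automata be?}\label{sec:size}

\subsection{Automata for $\Ind$}

In $\cW_n$, the letters $\sigma$ and $\rho$ generate all permutations of the tracks. So we can route any wires to a gate and then route them back. This gives the following words, each containing one gate and returning every wire to its track:
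\begin{itemize}
\item $\mathit{edge}(i,j)$, for $i\ne j$, whose gate $\mathsf g$ is an edge $i\to j$;
\item $\mathit{need}(i)$, whose gate $\mathsf d$ is held by wire $i$ only;
\item $\mathit{some}(S)$, for $|S|=\lfloor n/2\rfloor$, whose gate $\mathsf o$ is held exactly by the wires in $S$;
\item $\mathit{cut}(i)$, whose gate $\mathsf c$ bars wire $i$ and can never be removed.
\end{itemize}
For a list $\alpha=q_1\dots q_k$ over $[1,n]$, let
\[
x_\alpha=\prod_{q\notin\alpha}\mathit{cut}(q)\ \prod_{q\in\alpha}\mathit{need}(q)\ \prod_{i=1}^{k-1}\mathit{edge}(q_i,q_{i+1}).
\]

\begin{lem}\label{lem:fool}
$x_\alpha x_\beta$ is reachable in $\cW_n$ iff $\alpha=\beta$.
\end{lem}
\begin{proof}
If $\alpha=\beta$, the wires $q_1,\dots,q_k$ can act in this order and remove all gates except the cuts. If some $q$ occurs in only one of the lists, then wire $q$ is cut, and the gate of $\mathit{need}(q)$ remains. If the lists order the same set differently, then some $q$ precedes some $q'$ in $\alpha$ and follows it in $\beta$. The edges then contain a cycle, and Lemma~\ref{lem:edges} applies.
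\end{proof}

\begin{thm}\label{thm:nfa}
Let $m\ge1$ and $n\ge2$. The maximum size of a minimal NFA for $\Ind$, over all RTSs with these parameters, is exactly $m\en$. It is attained by a system over seven letters with $\Ind=\Reach$.
\end{thm}
\begin{proof}
The upper bound is Theorem~\ref{thm:nfa-up}. For the lower bound, restrict the initial configurations of $\cW_n$ to lengths divisible by $m$. This takes $m$ states, and the result is a gate system. Pad each $x_\alpha$ with blanks to a length divisible by $m$. Blanks do not affect which gates can be removed, so for $i,j\in[0,m-1]$ we get
\[
(x_\alpha\square^i)(\square^{m-j}x_\beta)\in\Ind\iff(\alpha,i)=(\beta,j).
\]
We conclude by the fooling set argument \cite{Bir}. In an NFA for $\Ind$, fix for each $(\alpha,i)$ an accepting run on $(x_\alpha\square^i)(\square^{m-i}x_\alpha)$, and take its state between the two factors. These $m\en$ states are distinct, since otherwise a mixed word would be accepted.
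\end{proof}

We turn to DFAs. The system $\cW_n$ already gives a doubly exponential bound.

\begin{lem}\label{lem:dfaW}
Every DFA for the reachable configurations of $\cW_n$ has at least $2^{\midb}$ states.
\end{lem}
\begin{proof}
Let $\mathcal S$ be a family of $\lfloor n/2\rfloor$-element subsets of $[1,n]$, and let $S$ be any subset of this size. The word $\prod_{S'\in\mathcal S}\mathit{some}(S')\,\prod_{q\in S}\mathit{cut}(q)$ is reachable iff every $S'\in\mathcal S$ has a wire outside $S$, that is, iff $S\notin\mathcal S$. So the first factors for different families lead to different states.
\end{proof}

With more letters, each of the $m+1$ families in the proof of Proposition~\ref{prop:dfa-up} contributes in full.

\begin{thm}\label{thm:dfa}
Fix $m\ge1$. The maximum size of the minimal DFA for $\Ind$, over all RTSs with parameters $m,n$ and arbitrary alphabets, is $2^{(m+1+o(1))\midb}$ as $n\to\infty$.
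\end{thm}
\begin{proof}
The upper bound is Proposition~\ref{prop:dfa-up}. For the lower bound, take the tracks $[1,n]$, all initial and final, and no routing letters. The gates are all triples $(S,D,C)$, where the disjoint sets $S,D\subseteq[1,n]$ are the key and bar sets, and $C\subseteq[1,m]$ is a set of \emph{colours}. A word is initial if some colour appears on none of its gates. This language has an NFA with $m$ states and is closed under replacing gates by blanks.

Fix $k\ge1$, let $n$ be large, and put $h=\lfloor n/2\rfloor$ and $z_i=n-k+i$ for $i\in[1,k+1]$. For every such $i$ and every $S\subseteq[1,z_i-1]$ with $|S|=h-i$, we define \emph{probes} $\gamma$ of type $i$ and their \emph{partners} $\bar\gamma$:
\[
\begin{array}{lll}
\gamma=(S,\{z_i\},\emptyset),&\bar\gamma=(\{z_i\},S,[1,m])&\text{if } i\le k,\\[2pt]
\gamma=(S,\emptyset,\{p\}),&\bar\gamma=(\emptyset,S,[1,m]\setminus\{p\})&\text{if } i=k+1,\text{ for each }p\in[1,m].
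\end{array}
\]
Let $x$ be a word of probes, and let $\gamma$ be a probe of type $i$ with key set $S$. We claim that $x\bar\gamma$ is reachable iff $\gamma$ does not occur in $x$.

First, the wires of $[1,z_i-1]\setminus S$ can be freed in increasing order. Indeed, such a wire is barred only if it is some $z_j$ with $j<i$, and then only by probes of type $j$. The key set of such a probe is larger than $S$, so it contains a wire outside $S$ and smaller than $z_j$, which is already free. After this, all probes of type $i$ with a key set other than $S$ can be removed.

Suppose $i\le k$. If $\gamma$ does not occur in $x$, then $z_i$ is now free and removes $\bar\gamma$. All wires can then be freed in increasing order, and all gates can be removed. If $\gamma$ occurs, then each of $\gamma,\bar\gamma$ bars all holders of the other. So $\bar\gamma$, which has every colour, remains in the core.

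Suppose $i=k+1$. Then $\bar\gamma$ remains in the core, and it has every colour except $p$. The gates of colour $p$ that remain are exactly the occurrences of $\gamma$. In both cases the claim follows from Lemma~\ref{lem:core}.

By the claim, words with different sets of probes lead to different states of a DFA. For fixed $k$, the number of probes is
\[
\sum_{i=1}^{k}\binom{n-k+i-1}{h-i}+m\binom{n}{h-k-1}=\bigl(1-2^{-k}+m+o(1)\bigr)\binom nh .
\]
Here we used that $\binom{n-j}{h-i}\sim2^{-j}\binom nh$ for fixed $i$ and $j$. Since $k$ is arbitrary, the theorem follows.
\end{proof}

\subsection{Automata for arbitrary inductive invariants}

We extend $\cW_n$ so that a wrong guess about reachability leads to an unsafe configuration. Call a wire \emph{idle} if it is barred or holds no gate. In a core all wires are idle, and the extended system lets the wires certify this one by one.

Add two letters $\circ$ and $\bullet$, which do not change the track of a wire. The system $\cW_n'$ has two kinds of steps.
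\begin{itemize}
\item The \emph{ordinary} steps are those of $\cW_n$, with $\circ$ as an additional routing letter. They are possible only if neither source nor target contains $\bullet$.
\item In a \emph{check} step, an idle wire replaces $\circ$ by $\bullet$ at some of the positions that it passes on track $1$.
\end{itemize}
A transducer for the check steps stores the current track and one of three modes: barred so far, unbarred but holding a gate, or neither. It accepts in the first and third modes. So $\cW'_n$ has a transducer with $4n$ states. The initial and unsafe configurations are
\[
\{\sigma,\rho,\mathsf c,\square,\circ\}^*\qquad\text{and}\qquad L(\cU)=(\bullet\rho)^n\,\Sigma^*\{\mathsf g,\mathsf d,\mathsf o\}\Sigma^* .
\]
Their NFAs have $1$ and $2n+2$ states. In the prefix $(\bullet\rho)^n$, the wire passing the $i$-th $\bullet$ on track $1$ is wire $i$.

\begin{lem}\label{lem:safe}
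In $\cW'_n$ we have $\Ind\cap L(\cU)=\emptyset$.
\end{lem}
\begin{proof}
For each unsafe $w$ we give a closed box containing $w$ and no initial configuration.

Suppose that some wire $i$ of $w$ is not idle, and let $j$ be the position of the $i$-th $\bullet$. Take the box obtained from $\{w\}$ by allowing both $\circ$ and $\bullet$ wherever $w$ has one of them, except at $j$. All its words contain $\bullet$, so none is initial or the target of an ordinary step. A check step changes only $\circ$ to $\bullet$, and a check step into the box cannot change position $j$, because wire $i$ is not idle. So the box is closed.

Suppose now that all wires of $w$ are idle. Take the box obtained from $\{w\}$ by allowing both $\circ$ and $\bullet$ wherever $w$ has one of them, and every gate in addition to $\square$ wherever $w$ has a blank. The source of a check step into this box lies in the box. The wire of an ordinary step into the box is free in the target, and hence in $w$. Being idle, it holds no gate of $w$, so the source again lies in the box. Every word of the box contains $\mathsf g$, $\mathsf d$ or $\mathsf o$, and so is not initial.
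\end{proof}

\begin{thm}\label{thm:every}
For every $n\ge2$ there is an instance over nine letters, with $6n+3$ states in total, such that $\Ind\cap L(\cU)=\emptyset$ and the following holds. If $J$ is any inductive invariant disjoint from $L(\cU)$, then every NFA for $J$ has at least $\en$ states, and every DFA for $J$ has at least $2^{\midb}$ states.
\end{thm}
\begin{proof}
Take $\cW_n'$ and $\cU$, and apply Lemma~\ref{lem:safe}. We claim that a configuration $v$ of $\cW_n$ is reachable in $\cW_n$ iff $(\circ\rho)^nv\in J$.

If $v$ is reachable in $\cW_n$, then $(\circ\rho)^nv$ is reachable in $\cW'_n$, and so belongs to $J$. Otherwise, a core $v^\circ$ contains $\mathsf g$, $\mathsf d$ or $\mathsf o$. Ordinary steps lead from $(\circ\rho)^nv$ to $(\circ\rho)^nv^\circ$, where all wires are idle. Then $n$ check steps lead to the unsafe word $(\bullet\rho)^nv^\circ$. Hence $(\circ\rho)^nv\notin J$.

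Given an automaton for $J$, make the states reached on $(\circ\rho)^n$ the initial ones, and delete the transitions on $\circ$ and $\bullet$. This preserves determinism, and the result recognizes the reachable configurations of $\cW_n$. Apply Lemma~\ref{lem:dfaW} and the proof of Theorem~\ref{thm:nfa} with $m=1$.
\end{proof}

The theorem concerns automata that read configurations. It does not apply to automata that read encodings of clauses, which are also used in \cite{ERW,CEKW}.

\section{Deciding $\Ind\cap L(\cU)=\emptyset$ needs space $N\log N$}\label{sec:hard}

An automaton can be large and still have an easy emptiness problem. We now show that a small NFA $\cU$ can force a long computation on the order of the wires. Throughout the section, the initial configurations are the words without gates, so $m=1$, and all gates are edges. By Lemmas~\ref{lem:core} and~\ref{lem:edges},
\begin{equation}\label{eq:acyclic}
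\Ind=\Reach=\{w\mid\text{the edges of $w$ contain no cycle}\}.
\end{equation}

\subsection{Long counterexamples}

By Theorem~\ref{thm:nfa-up}, a nonempty set $\Ind\cap L(\cU)$ contains a word shorter than $m\en$ times the size of $\cU$. This is close to optimal.

We use a theorem of Williams \cite{Wil}. Let $V[1..n]$ be an array of distinct elements of a linear order, and let $i$ be the length of its longest decreasing prefix. If $i=n$, move $V[n]$ to the front. If $i\le n-2$ and $V[i+2]<V[i]$, move $V[i+2]$ to the front. Otherwise, move $V[i+1]$ to the front. The theorem states that this rule runs through all $n!$ arrangements in a single cycle.

\begin{prop}
For every $n\ge2$ there is an instance over five letters in which $\cI$, $\cT$ and $\cU$ have $1$, $n$ and $O(n)$ states, and $\Ind\cap L(\cU)$ is nonempty but contains no word shorter than $n!$.
\end{prop}
\begin{proof}
Use the letters $\sigma,\rho,\mathsf g,\square$ of $\cW_n$ and the inverse rotation $\rho^{-1}$. View the wires as the entries of an array $V$ with a head at position $i$, so that tracks $1$ and $2$ carry $V[i]$ and $V[i+1]$. The rotations move the head, and $\sigma$ exchanges these two entries. Read the edge in $\mathsf g$ as the assertion $V[i]<V[i+1]$, and the edge in $\sigma\mathsf g\sigma$ as the opposite assertion.

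Consider the program that checks that $V$ is decreasing, and then applies Williams's rule until $V$ is decreasing again. One application scans from the left for the first ascent. If needed, it compares $V[i]$ with $V[i+2]$ by temporarily exchanging $V[i+1]$ and $V[i+2]$. It then carries the chosen entry to the front by exchanges. Apart from the head position, this needs constant memory.

Let $\cU$ read the operations of this program, guessing the outcome of each comparison and reading the corresponding assertion. It has $O(n)$ states. By \eqref{eq:acyclic}, a word of $L(\cU)$ belongs to $\Ind$ iff some linear order of the wires makes all its assertions true. This holds iff the word describes the actual execution from a decreasing array, which applies the rule $n!$ times.
\end{proof}

\subsection{A memory made of wires}

We build a memory with $k$ cells and values in $[1,h]$. A chain of $h+1$ wires serves as a ruler, and a cell stores a value through the position of its wire relative to the ruler. To overwrite a cell, we replace its wire by a fresh one.

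The gate system $\mathcal M_{k,h}$ has \emph{cell tracks} $C_0,\dots,C_{k-1}$, \emph{ruler tracks} $R_0,\dots,R_h$, and two tracks $\mathit{in}$ and $\mathit{out}$. Thus $n=k+h+3$. All tracks except $\mathit{out}$ are initial, and all except $\mathit{in}$ are final. Besides the blank there are seven letters:
\begin{itemize}
\item $\lambda$ sends $C_i$ to $C_{i-1}$ cyclically, and $\lambda^{-1}$ is its inverse;
\item $\rho$ sends $R_i$ to $R_{i-1}$ cyclically, and $\rho^{-1}$ is its inverse;
\item $\nu$ sends $C_0$ to $\mathit{out}$, and sends $\mathit{in}$ nondeterministically to $\mathit{in}$ or $C_0$;
\item the gate $\mathsf g$ has key set $\{R_0\}$ and bar set $\{C_0\}$, and the gate $\mathsf g'$ has key set $\{C_0\}$ and bar set $\{R_0\}$.
\end{itemize}
A routing letter fixes every track whose image is not specified.

One wire starts on each cell track and each ruler track. We call the ruler wires $r_0,\dots,r_h$. In addition, there is one wire for each occurrence of $\nu$, which leaves $\mathit{in}$ at that occurrence. There are no other wires, because $\mathit{in}$ is not final. So at every point of a word each cell track and each ruler track carries exactly one wire, and every gate is an edge.

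The \emph{current cell} is the one on track $C_0$, and $\lambda^{\pm1}$ moves to a neighbouring cell. For $d\in[1,h]$, let
\[
\tst(d)=\rho^{d-1}\,\mathsf g\,\rho\,\mathsf g'\,\rho^{-d},\qquad\wrt(d)=\nu\,\tst(d).
\]
Both words have length $O(d)$ and return the ruler to its starting position. The word $\tst(d)$ creates the edges $r_{d-1}\to v\to r_d$, where $v$ is the wire of the current cell. A \emph{trace} is the word $\wrt(1)\cdots\wrt(h)$ followed by a sequence of instructions $\lambda^{\pm1}$, $\tst(d)$ and $\wrt(d)$ in which every cell is written before it is tested.

\begin{lem}\label{lem:memory}
A trace belongs to $\Ind$ iff, at each instruction $\tst(d)$, the value last written to the current cell is $d$.
\end{lem}
\begin{proof}
The prefix $\wrt(1)\cdots\wrt(h)$ creates a path from $r_i$ to $r_j$ whenever $i<j$. If some test is wrong, then one wire $v$ is used with two values $d<d'$. The edges $v\to r_d$ and $r_{d'-1}\to v$, together with the possibly empty path from $r_d$ to $r_{d'-1}$, yield a cycle.

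If all tests are right, give $r_i$ the rank $2i$, and give each wire created by $\wrt(d)$ the rank $2d-1$. Every edge increases the rank, so there is no cycle. Apply \eqref{eq:acyclic}.
\end{proof}

An NFA that accepts only traces therefore acts as a nondeterministic control unit for this memory. For the next theorem, we recall the nondeterministic space hierarchy theorem in the following form: if $\log z\le s(z)=o(z^2)$, then $\textsc{NSPACE}(z^2)\not\subseteq\textsc{NSPACE}(s(z))$ \cite{Imm}.

\begin{thm}\label{thm:space}
Over an alphabet with eight letters, neither emptiness nor nonemptiness of $\Ind\cap L(\cU)$ can be decided in nondeterministic space $o(N\log N)$.
\end{thm}
\begin{proof}
Take a language in $\textsc{NSPACE}(z^2)$. It is accepted by a nondeterministic one-tape machine $M$ that uses only the first $z^2$ tape squares on inputs of sufficiently large length $z$. Let $M$ have $c\ge2$ tape symbols. Divide the tape into $k=\lceil z^2/\mu\rceil$ blocks of $\mu=\lfloor\frac14\log_cz\rfloor$ squares. A block has $h=c^\mu\le z^{1/4}$ possible contents. Number them so that the all-blank block has value $1$, and use the system $\mathcal M_{k,h}$.

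The NFA $\cU$ first reads the prefix of a trace, which takes $O(h^2)$ states. It then writes the initial tape, going once around the $k$ cells. At most $z$ blocks have a value other than $1$, so this takes $O(k+zh)$ states. From then on it stores the state of $M$ and the position of the head inside the current block. To simulate a move, it guesses the value $d$ of the block and an applicable transition of $M$. It reads $\tst(d)\,\wrt(d')$, where $d'$ is the updated value, followed by $\lambda^{\pm1}$ if the head leaves the block. There are $O(\mu h)$ such words to provide, each of length $O(h)$. The NFA accepts when $M$ does.

By Lemma~\ref{lem:memory}, $M$ accepts its input iff $\Ind\cap L(\cU)\neq\emptyset$. The instance is computable in logarithmic space, and for large $z$ we have
\[
z\le N=O(k+zh+\mu h^2)=O(z^2/\log z).
\]

Suppose that nonemptiness can be decided in nondeterministic space $\delta(N)\,N\log N$, where $\delta$ tends to $0$. We may assume that $\delta$ is nonincreasing. The reduction then gives
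\[
\textsc{NSPACE}(z^2)\subseteq\textsc{NSPACE}(\delta(z)z^2+\log z),
\]
contradicting the hierarchy theorem. The same argument applies to emptiness, because $\textsc{NSPACE}(z^2)$ is closed under complement \cite{Imm,Sze}.
\end{proof}

With a longer ruler, the memory holds $(1-o(1))\log_2n!$ bits. This gives a sharp bound on time. SETH \cite{IP} implies that, for every $\varepsilon>0$, satisfiability of CNF formulas $\varphi$ with $z$ variables cannot be decided in time $2^{(1-\varepsilon)z}|\varphi|^{O(1)}$.

\begin{thm}\label{thm:time}
Assume SETH, and let $\varepsilon>0$. Over an alphabet with eight letters, $\Ind\cap L(\cU)=\emptyset$ cannot be decided in deterministic time $(n!)^{1-\varepsilon}N^{O(1)}$.
\end{thm}
\begin{proof}
Let $\varphi$ be a CNF formula with $z$ variables, where $z$ is large. Put
\[
\mu=\lfloor\log_2z-2\log_2\log_2z\rfloor,\qquad h=2^\mu,\qquad k=\lceil z/\mu\rceil .
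\]
Split the variables into $k$ groups of size at most $\mu$, and let each cell of $\mathcal M_{k,h}$ store an assignment to one group.

After the prefix of a trace, $\cU$ writes an arbitrary value to each cell and returns to cell $0$. Then it goes through the clauses of $\varphi$. For each clause, it guesses a cell $j$ and a value $d$ for that cell which satisfies the clause, and reads $\lambda^j\,\tst(d)\,\lambda^{-j}$. This NFA can be constructed in polynomial time. By Lemma~\ref{lem:memory}, $\varphi$ is satisfiable iff $\Ind\cap L(\cU)\ne\emptyset$.

We have $n=k+h+3=(1+o(1))z/\log_2z$, and hence $\log_2n!=(1+o(1))z$. An algorithm as in the statement would decide satisfiability in time $2^{(1-\varepsilon+o(1))z}|\varphi|^{O(1)}$.
\end{proof}

The instances in both reductions satisfy $\Ind=\Reach$. So Theorems~\ref{thm:space} and~\ref{thm:time} hold for every sound safety check that succeeds whenever $\Ind$ does, whatever invariants it uses.

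\section{Conclusion}\label{sec:concl}

The first-appearance lists of \cite{ERW}, together with a state of the initial automaton, are exactly what an NFA for $\Ind$ has to remember in the worst case. Factorial growth persists if one chooses a different inductive invariant. Over fixed alphabets with at least eight letters, searching the list automaton is optimal in nondeterministic space and, under SETH, in time up to a factor $(n!)^{o(1)}N^{O(1)}$.

Two questions remain. Our transducers guess the wire that performs a step, and we do not know the exact bounds for deterministic transducers. Further, in our examples a single gate can connect any two of $n$ wires. It would be useful to find a structural condition on transducers, met by the usual benchmarks, under which only $2^{O(n)}$ lists are needed.

\end{document}
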